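# Emulating Wide-Area Damping Control in Linearized Networks: A Construction with Two Auxiliary Local Controllers and a Lower Bound for Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract—** Damping control from one local phase angle is subject to known sensor feedback limitations. This paper studies how far such limitations extend to several linear time-invariant (LTI) controllers that do not communicate. The model is a linearized lossless network of damped classical machines, and the performance variable is one weighted sum of machine speeds. Suppose that an explicit nondegeneracy condition holds and that two sensor buses are joined by a line. It is shown that any stable disturbance response obtained by wide-area LTI feedback of the sensor angles can then be approximated arbitrarily well, with internal stability, by local controllers. One controller is placed at each sensor bus and two at arbitrary points of that line. The number two cannot be reduced in general. For networks with a controller at every machine terminal, the eigenvalues of a static matrix give an explicit performance lower bound. Apart from one borderline case, they also decide whether auxiliary controllers are needed for arbitrarily good attenuation. All results are nominal and leave the control effort unrestricted.

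## I. Introduction

Inter-area oscillations can be damped by modulating active power in response to local measurements or to signals from a wide-area measurement system. Local feedback needs no communication, but it can worsen the response to remote disturbances [2]. It is therefore useful to know which performance levels actually require communication.

Björk, Obradović, Harnefors, and Johansson [1] studied this question for one controller in a two-machine system. With the relative machine speed as measurement, the disturbance response can be made arbitrarily small [1, Prop. 1]. With the local phase angle, disturbances at both machines can be attenuated only between two zero frequencies [1, Prop. 4]. Coordinated local controllers without communication, and larger networks, were left for future work. A related single-actuator limitation for forced oscillations is proved in [3], together with an example where coordinated inputs overcome it. Disturbance decoupling in swing networks is achieved in [4] using communicated angles.

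Decentralized LTI stabilization is well understood [5], [6], but less is known about performance. When the performance and disturbance channels have suitable one-sided inverses, the achievable closed-loop maps form a convex set only under quadratic invariance [7]. This property fails for diagonal control of a connected grid. Centralized $\mathcal H_\infty$ performance can be approached under connectivity and relative degree conditions, but with periodically time-varying controllers [8]. In [9], static distributed gains are fitted to the trajectories of a centralized design. Simple optimal controllers for particular costs on passive reciprocal networks are derived in [10], and sparse wide-area designs are found numerically in [11].

This paper makes two contributions. The first is a construction, valid for one performance variable and under the nondegeneracy condition in Assumption 1. Local LTI controllers at the sensor buses, plus two on a line between sensor buses, approximate every stable wide-area response (Proposition 2). As in [9], the controllers are chosen to match a single trajectory. As in [6], stabilization is left to one channel. The new step is to create a channel that can stabilize the system while having no effect on the response.

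The second contribution is a lower bound for networks controlled at the machine terminals (Proposition 4). It shows that one auxiliary controller is not always enough, and together with Proposition 3 it gives a spectral test for when none is needed. In the system of [1] with positive damping, two local controllers at any two distinct points of the line already match the ideal measurement. For two performance variables, the construction has no counterpart in general (Proposition 5).

Section II gives the model and Section III the tools for stabilization. The main results are in Section IV. Section V contains worked examples, and Section VI concludes.

## II. Linearized Power System Model

### A. Network Equations

The nodes of the network are machines and buses. The linearized swing and power balance equations are
$$
P(s)\theta=d+u,\qquad P(s)=Ms^2+Ds+L,\qquad z=s\,c^T\theta. \tag{1}
$$
Here $\theta$ holds the phase angles, $d$ the disturbances, and $u$ the controlled injections. The matrix $L$ is the Laplacian of a connected graph, weighted by the inverses of the positive linearized reactances. The diagonal matrices $M$ and $D$ are positive at machines and zero at buses. The real vector $c$ is supported on the machines. The choice in [1] is $z=\omega_1-\omega_2$. The closed-loop map from $d$ to $z$ is denoted by $\mathcal T_{zd}$.

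Let $\bar{\mathbb C}_+$ be the closed right half-plane (RHP) including $\infty$. A real rational function is *stable* if it has no pole in $\bar{\mathbb C}_+$. It is a *unit* if it also has no zero there. Coordinate vectors are denoted by $e_k$.

### B. Reduction to the Sensor Buses

Angles are measured at a set $S$ of $m\ge2$ buses. Let $U$ be the set of remaining nodes.

If $P_{UU}(s)v=0$ with $v\ne0$, then
$$
(v^*M_{UU}v)s^2+(v^*D_{UU}v)s+v^*L_{UU}v=0 .
$$
The last coefficient is positive, and the first two are both positive or both zero. Hence $\operatorname{Re}s<0$. Eliminating the buses shows that $P_{UU}^{-1}$ is proper and that its machine rows and columns are $O(s^{-2})$. It follows that
$$
\begin{aligned}
Y&=P_{SS}-P_{SU}P_{UU}^{-1}P_{US}, & J&=\begin{bmatrix}I&-P_{SU}P_{UU}^{-1}\end{bmatrix},\\
h&=(s+1)^2Jc, & T_0&=\begin{bmatrix}0&s\,c_U^TP_{UU}^{-1}\end{bmatrix}
\end{aligned}
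$$
are all stable. The matrix $Y$ is symmetric, and $Y(\infty)$ is positive definite.

For $k\neq l$, put $y_{kl}=-Y_{kl}$, and call $k$ and $l$ *neighbors* if $y_{kl}\not\equiv0$. The matrix $Y(0)$ is a Kron-reduced Laplacian. The neighbor graph is therefore connected and contains every line between sensor buses [12].

Let $w=s/(s+1)^2$. If $u$ acts only on $S$, then (1) becomes
$$
Y\theta_S=Jd+u_S,\qquad z=T_0d+w\,h^T\theta_S .
$$

**Definition 1 (Local Controller).** A local controller is $u_S=-K\theta_S$ with $K=\operatorname{diag}(K_k)$ proper and rational, such that the loop is well posed. It is *stabilizing* if all closed-loop poles lie in the open left half-plane (LHP).

Since $Y+K$ is symmetric, a local controller gives
$$
\mathcal T_{zd}=T(\xi):=T_0+w\,\xi^TJ,\qquad (Y+K)\xi=h. \tag{2}
$$

### C. Mechanical Analogy

Regard (1) as a system of masses and springs. By reciprocity, the response of $c^T\theta$ to a force at node $k$ equals the displacement of node $k$ under the force pattern $c$. All disturbance locations are thus described by one experiment. A point that stays at rest in this experiment can carry any local device without changing the outcome. One auxiliary controller will create such a point, and the other will be attached to it.

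## III. Decentralized Stabilization

We first recall two standard results. We then show that roll-off and wash-out can be added to a local controller at arbitrarily small cost.

**Lemma 1 (Factorization [13]).** A proper diagonal $K$ is stabilizing if and only if $K=Q^{-1}R$ for stable diagonal $Q$ and $R$ such that $Q(\infty)$ is invertible and $\det(QY+R)$ is a unit. For coprime factors, the closed-loop poles in the closed RHP are the zeros of this determinant there. If stable functions $f$ and $g$ have no common zero in $\bar{\mathbb C}_+$, then $\alpha f+\beta g=1$ for some stable $\alpha$ and $\beta$.

**Lemma 2 (Fixed Modes [5]).** The system $\dot x=Ax+Bu$, $y=Cx$ can be stabilized by a proper diagonal dynamic controller if and only if every number that is an eigenvalue of $A+BKC$ for all constant diagonal $K$ lies in the open LHP.

**Lemma 3 (Roll-Off and Wash-Out).** The response of a stabilizing local controller can be approximated arbitrarily well in $\mathcal H_\infty$ by the response of

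(a) a strictly proper stabilizing local controller, and also by that of

(b) a strictly proper local controller with $K(0)=0$, whose closed-loop poles lie in the open LHP except for a simple pole at the origin.

The pole in (b) is the usual uniform shift of all angles. Controllers of this kind need only the local frequency.

*Proof:* Multiply the controllers in a subset of $S$ by a diagonal filter $W$, and call the result $K'$. Let $N$ be the corresponding principal block of the stable matrix $K(Y+K)^{-1}$. Then
$$
\det(Y+K')=\det\bigl(I+(W-I)N\bigr)\det(Y+K). \tag{3}
$$
By the matrix inversion lemma, the response changes by $w\Psi$ multiplied on both sides by fixed stable matrices, where
$$
\Psi=\bigl(I+(W-I)N\bigr)^{-1}(W-I).
$$

Let $N_0$ be a real matrix with $I-N_0$ invertible. The system $(I-N_0)^{-1}/s$ has no fixed mode, as the gains $0$ and $I$ show. By Lemma 2, it is stabilized by some $\operatorname{diag}(\alpha_k/\beta_k)$ with polynomials $\alpha_k,\beta_k$. Define
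$$
Q_W=\operatorname{diag}\frac{s\beta_k+\alpha_k}{(s+1)^{1+\deg\beta_k}},\qquad
R_W=\operatorname{diag}\frac{\alpha_k}{(s+1)^{1+\deg\beta_k}} .
$$
The determinant of $Q_W+(R_W-Q_W)N_0$ is a unit, because its numerator is the characteristic polynomial of that loop. Evaluating it at zero gives $\alpha_k(0)\ne0$. The filter $W_0=Q_W^{-1}R_W$ is thus strictly proper with $W_0(0)=I$. Moreover,
$$
V=\bigl(Q_W+(R_W-Q_W)N_0\bigr)^{-1}(R_W-Q_W)
$$
is stable with $V(0)=0$.

For $\mu>0$, take $W=W_0(\mu s)$ or $W=W_0(\mu/s)$, and let $V_\mu$ be $V$ with the same substitution. Both substitutions preserve units. By (3), the determinant in Lemma 1 is multiplied by a unit and by $\det(I+V_\mu(N-N_0))$. Also,
$$
\Psi=\bigl(I+V_\mu(N-N_0)\bigr)^{-1}V_\mu .
$$
Stability and convergence therefore follow if $V_\mu(N-N_0)$ and $wV_\mu$ tend to zero in $\mathcal H_\infty$ as $\mu\to0$.

For (a), filter all channels with $W_0(\mu s)$ and take $N_0=N(\infty)$. The matrix $I-N_0=Y(\infty)(Y+K)^{-1}(\infty)$ is invertible. Both limits hold, since $V(0)=0$ while $N-N_0$ and $w$ vanish at $\infty$.

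For (b), start from (a). Perturb the stable factors slightly so that all $K_k(0)$ are finite and $K_1(0)\ne0$. Filter all channels except the first with $W_0(\mu/s)$, and take $N_0=N(0)$. Setting $W=0$ in (3) shows that $I-N_0$ is invertible, because $Y(0)+K_1(0)e_1e_1^T$ is. Both limits hold, since $N-N_0$ and $w$ vanish at zero.

Finally, filter the first channel of the resulting controller with $s/(s+\mu')$. For this channel $N(0)=1$, because $(Y+K)(0)\mathbf 1=K_1(0)e_1$. Hence $N_1=(1-N)/s$ is stable. The new factor in (3) is $s(1+\mu'N_1)/(s+\mu')$, and
$$
w\Psi=-\frac{\mu'}{(s+1)^2(1+\mu'N_1)} .
$$
Taking $\mu'>0$ small proves (b). ∎

## IV. Local and Wide-Area Performance

We first describe the wide-area responses and then construct local controllers that approximate them. The last two subsections show where this is impossible.

### A. Wide-Area Measurement $y=\theta_S$

**Proposition 1.** Let $u=-K_{\rm w}\theta_S$, where $K_{\rm w}$ is any proper rational matrix and may act at any nodes. Suppose that the loop is well posed and that the map from $d$ to $c^T\theta$ is stable. Then $\mathcal T_{zd}=T(\xi)$ for some stable $\xi$.

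*Proof:* Write $c^T\theta=x^Td$. The feedback changes only the $S$-columns of $P$, so $(Px)_U=c_U$. Solving for $x_U$ gives $sx^T=T_0+s\,x_S^TJ$. The machine rows of $P^{-1}$ are $O(s^{-2})$ and the map from $d$ to $u$ is proper, so $x=O(s^{-2})$. Hence $\xi=(s+1)^2x_S$ is stable. ∎

In the terminology of [1], $T(\xi)$ is the estimation error of the filter $\hat z=w(h-Y\xi)^T\theta_S$, which has access to all sensors.

If no entry of $\xi$ is identically zero, then by (2) the only diagonal $K$ on $S$ that can give $T(\xi)$ is
$$
K_k=(h-Y\xi)_k/\xi_k. \tag{4}
$$
Its stability is governed by $\Delta=\det H$, where $H=\operatorname{diag}(\xi)Y+\operatorname{diag}(h-Y\xi)$. The entries of $H$ are
$$
H_{kk}=h_k+\sum_{l\ne k}y_{kl}\xi_l,\qquad H_{kl}=-y_{kl}\xi_k. \tag{5}
$$
The difficulty is that (4) may create unstable modes that are invisible in $z$.

### B. Local Measurement — Two Auxiliary Buses

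**Assumption 1.** For every $k\in S$:

(i) $h_k\not\equiv0$, and the functions $y_{kl}/h_l$, with $l$ ranging over the neighbors of $k$, are pairwise different;

(ii) the functions $h_k$ and $y_{kl}h_l$, $l\neq k$, have no common zero in $\bar{\mathbb C}_+$.

Part (i) excludes certain redundant or symmetrically placed sensors. Part (ii) holds, for instance, if every $h_k$ is a unit. Section IV-C gives a class of networks in which the assumption holds for almost every $c$.

**Proposition 2.** Suppose that Assumption 1 holds and that sensor buses 1 and 2 are joined by a line. Place auxiliary buses $p$ and $q$ at any two distinct interior points of this line, and let disturbances act at all the original nodes. Then, for every stable $\xi$ and every $\epsilon>0$, there is a strictly proper stabilizing local controller on $S\cup\{p,q\}$ such that
$$
\|\mathcal T_{zd}-T(\xi)\|_\infty<\epsilon .
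$$
The controller can instead be chosen with wash-out, as in Lemma 3(b).

The proof uses an algebraic property of (5). Regard $\xi_1,\dots,\xi_m$ as indeterminates over the field $\mathbb F=\mathbb R(s)$.

**Lemma 4.** Under Assumption 1(i), $\Delta$ is irreducible in $\mathbb F[\xi_1,\dots,\xi_m]$.

*Proof:* On the coordinate plane of $\xi_k$ and $\xi_l$, all other rows of $H$ have only a diagonal entry. There,
$$
\Delta=\bigl[h_kh_l+y_{kl}(h_k\xi_k+h_l\xi_l)\bigr]\prod_{i\ne k,l}(h_i+y_{ik}\xi_k+y_{il}\xi_l). \tag{6}
$$
On the $k$th axis this becomes $h_k\prod_{l\ne k}(h_l+y_{kl}\xi_k)$. Its roots are the points
$$
\pi_{kl}=-(h_l/y_{kl})\,e_k,\qquad l\text{ a neighbor of }k,
$$
and they are simple by assumption. Hence, if $\Delta=\Delta'\Delta''$, each $\pi_{kl}$ is a zero of exactly one factor.

If $\Delta$ vanishes on a straight line, then so does one of the factors. By (6), $\pi_{kl}$ and $\pi_{lk}$ lie on such a line. So do $\pi_{ki}$ and $\pi_{li}$ whenever $k$ and $l$ are neighbors of $i$. Since the neighbor graph is connected, all the points $\pi_{kl}$ are zeros of the same factor, say $\Delta'$.

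Let $k$ have $n_k$ neighbors. Then $\Delta'$ has degree at least $n_k$ in $\xi_k$. By (5), $\xi_k$ enters only $n_k$ columns of $H$, and it enters them affinely. So $\Delta$ has degree at most $n_k$ in $\xi_k$. Thus $\Delta''$ depends on no $\xi_k$. ∎

*Proof of Proposition 2:* Let the sections $1$–$p$, $p$–$q$, and $q$–$2$ have reactances $X_a$, $X_b$, and $X_c$, with sum $X_0$. Let $\tilde Y$ be the reduced matrix on $S\cup\{p,q\}$. The new buses are not adjacent to $U$, so $\tilde h=(h,0,0)$. The response to the original disturbances is $T(\tilde\xi_S)$, where $(\tilde Y+K)\tilde\xi=\tilde h$.

*Step 1: a point at rest.* Extend $\xi$ to $\tilde\xi$ by
$$
\xi_q=0,\qquad \xi_p=-(X_b/X_c)\,\xi_2 .
$$
Then $(\tilde Y\tilde\xi)_q=0$. For $k\ne q$, choose $Q_k=\xi_k$ and $R_k=(\tilde h-\tilde Y\tilde\xi)_k$. Then $(\tilde Y+K)\tilde\xi=\tilde h$ for every choice of $K_q=R_q/Q_q$.

*Step 2: the characteristic function.* Let $H^0$ be (5) with $y_{12}$ replaced by $y_{12}-1/X_0$. Put $a=\xi_2e_1-\xi_1e_2$, and define $\Delta_0$ and $\Delta_1$ by
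$$
\det\bigl(H^0+t(e_1-e_2)a^T\bigr)=\Delta_0+t\Delta_1 .
$$
In particular, $\Delta=\Delta_0+\Delta_1/X_0$. Put $\rho=R_q+Q_q(1/X_b+1/X_c)$. Adding row $p$ of $Q\tilde Y+R$ to row 1 gives
$$
\begin{bmatrix}
H^0&0&(\xi_2/X_c)(e_1-e_2)\\
-(\xi_p/X_a)e_1^T&\xi_1/X_a&\xi_2/X_c\\
-(Q_q/X_c)e_2^T&-Q_q/X_b&\rho
\end{bmatrix}.
$$
The lower right $2\times2$ block has determinant $b=\rho\xi_1/X_a+Q_q\xi_2/(X_bX_c)$. Its Schur complement is
$$
H^0-\frac{Q_q\xi_2}{bX_aX_c^2}(e_1-e_2)a^T .
$$
We obtain the polynomial identity
$$
\det(Q\tilde Y+R)=Q_qf+\rho g,\qquad
f=\frac{\xi_2(X_aX_c\Delta_0-X_b\Delta_1)}{X_aX_bX_c^2},\qquad g=\frac{\xi_1\Delta_0}{X_a}. \tag{7}
$$

*Step 3: $f$ and $g$ are coprime in $\mathbb F[\xi_1,\dots,\xi_m]$.* A nonconstant common factor of $\Delta_0$ and $\Delta_1$ divides $\Delta$. By Lemma 4, it equals $\Delta$ up to a scalar. On the first axis, however,
$$
\Delta_1=\xi_1h_1\prod_{l\ne1,2}(h_l+y_{1l}\xi_1),
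$$
which does not vanish at $\pi_{12}$. So $\Delta_0$ and $\Delta_1$ are coprime. At $\xi=0$ we have $\Delta_0=\prod_kh_k\ne0$ and $\Delta_1=0$. The factors $\xi_1$ and $\xi_2$ in (7) therefore create no common divisor.

*Step 4: there is no fixed common zero.* Fix $s_0\in\bar{\mathbb C}_+$. Put $\xi_k=0$ where $h_k(s_0)=0$, and $\xi_l=t\alpha_l$ elsewhere. Each row of $H(s_0)$ of the first kind has only the diagonal entry $t\sum_ly_{kl}(s_0)\alpha_l$, summed over $l$ with $h_l(s_0)\neq0$. By Assumption 1(ii), these entries are all nonzero for generic $\alpha$ and $t\neq0$. The complementary block is nonsingular for small $t$. So $\Delta(s_0,\cdot)$ is not the zero polynomial. By (7), $f(s_0,\cdot)$ and $g(s_0,\cdot)$ are not both zero polynomials.

*Step 5: a small shift.* Substitute $\xi(s)+\kappa$, with $\kappa\in\mathbb R^m$, into $f$ and $g$. Clear a common Hurwitz denominator to obtain $F,G\in\mathbb R[s,\kappa]$. By Step 3 and Gauss's lemma, their greatest common divisor is a polynomial $\gamma(s)$. By Step 4, $\gamma$ has no root in the closed RHP.

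The quotients $F/\gamma$ and $G/\gamma$ are coprime in $\mathbb R(\kappa)[s]$. Hence some polynomial combination of them equals a nonzero polynomial $\Pi(\kappa)$. If $\Pi(\kappa)\ne0$, then $f$ and $g$ have no finite common zero in $\bar{\mathbb C}_+$.

By Step 4, a common zero at $\infty$ occurs only for $\kappa$ in a proper algebraic set. The same is true of each equation $\xi_k(\infty)+\kappa_k=0$. Choose $\kappa$ outside all these sets with $\|w\kappa^TJ\|_\infty<\epsilon/2$, and replace $\xi$ by $\xi+\kappa$.

*Step 6: stabilization.* By Lemma 1, there are stable $Q_q$ and $\rho$ with $Q_qf+\rho g=1$. If $Q_q(\infty)=0$, then $g(\infty)\ne0$, and we use $(Q_q+g,\rho-f)$ instead. By (7) and Lemma 1, the resulting proper local controller is stabilizing. By Step 1, its response is within $\epsilon/2$ of the target. Lemma 3 completes the proof. ∎

**Remark 1.** If $\kappa=0$ is admissible, Step 6 reproduces the target exactly. In every case covered by Proposition 2, the responses of stabilizing local controllers have the same $\mathcal H_\infty$ closure as the affine set $\{T(\xi):\xi\text{ stable}\}$. The optimal local performance is thus the value of a convex problem. This is consistent with [7], since the map from $u$ to the scalar $z$ is not left invertible.

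**Remark 2 (First Swing).** Starting from rest, the angle $c^T\theta(t)$ differs from its wide-area counterpart by at most $\epsilon\sqrt t\,\|d\|_2$. This follows from the Cauchy–Schwarz inequality. The linearized first swing after a load pulse is therefore approximated as well.

### C. Feedback Limitations — Fewer Auxiliary Buses

Call the network *terminal-controlled* if each machine $k$ is connected only to its own terminal bus $k$, through a reactance $X_k$, and $S$ is the set of terminal buses. For such networks we assume that every machine has $c_k\ne0$, and we let disturbances act at the machines.

From now on, $c$, $M$, and $D$ are restricted to the machines. Let $L_S$ be the Laplacian of the bus network, Kron-reduced to $S$. Put
$$
X=\operatorname{diag}(X_k),\qquad \varphi=Xc,\qquad
\Lambda=\operatorname{diag}(\Lambda_k),\qquad \Lambda_k=\frac1{1+X_k(M_ks^2+D_ks)} .
$$
Then $Y=L_S+X^{-1}(I-\Lambda)$ and $h=(s+1)^2\Lambda c$. Every $h_k$ is a unit. Assumption 1 therefore holds whenever, for each $k$, the numbers $y_{kl}/c_l$ are distinct over the neighbors $l$. This excludes only finitely many hyperplanes of vectors $c$.

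With $x=\xi/(s+1)^2$, the response to a disturbance at machine $k$ is
$$
\mathcal T_{zd_k}=s\Lambda_k(\varphi_k+x_k). \tag{8}
$$
Perfect attenuation thus means $x=-\varphi$. In that case (4) gives the constant gains
$$
K_k^\star=-\frac{(L_S\varphi)_k}{\varphi_k}-\frac1{X_k}.
$$
They satisfy $X^{1/2}(Y+K^\star)X^{1/2}=B-\Lambda$, where
$$
B_{kk}=X_k\sum_{l\ne k}y_{kl}\frac{\varphi_l}{\varphi_k},\qquad B_{kl}=-y_{kl}\sqrt{X_kX_l}. \tag{9}
$$
The symmetric matrix $B$ does not depend on inertia or damping, and $BX^{1/2}c=0$.

**Proposition 3.** Consider a terminal-controlled network. Let $\psi=\mu(1+\mu s)/(1+s)$, with $\mu>0$ sufficiently small.

(a) If $B$ has no eigenvalue in $(0,1]$, then the first-order local controller $K=K^\star-\psi X^{-1}$ is stabilizing and gives $\|\mathcal T_{zd}\|_\infty=O(\sqrt\mu)$.

(b) The wide-area controller $K=-L_S-(1+\psi)X^{-1}$ is stabilizing and gives $\|\mathcal T_{zd}\|_\infty=O(\sqrt\mu)$ for every $c$.

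*Proof:* (a) After scaling by $X^{1/2}$, the terminal bus equations have coefficient matrix $B-\psi I$. Eliminating them, the machine speeds $v$ satisfy
$$
(Ms+D+Z/s)\,v=d,\qquad Z=X^{-1/2}\bigl(I-(B-\psi I)^{-1}\bigr)X^{-1/2}.
$$
Let $\beta$ be an eigenvalue of $B$. For small $\mu$, the numbers $\beta-\mu$ and $\beta-\mu^2$ are both negative or both greater than one. So $\beta-\psi$ is a unit, and the elimination is valid on $\bar{\mathbb C}_+$.

The function $\zeta_\beta=1-1/(\beta-\psi)$ satisfies $0<\zeta_\beta(0)<\zeta_\beta(\infty)$ and
$$
\frac{\zeta_\beta(s)}s=\frac{\zeta_\beta(0)}s+\frac{\zeta_\beta(\infty)-\zeta_\beta(0)}{s+(\beta-\mu)/(\beta-\mu^2)} .
$$
Hence $Z(0)\succ0$, and $Z/s$ has a positive semidefinite Hermitian part at all other points of the closed RHP. Since $D\succ0$, the loop is stable.

At $s=j\omega$, keep only the contribution of the eigenvector $X^{1/2}c$ to that Hermitian part. This gives
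$$
|v||d|\ge D_{\min}|v|^2+\frac{1-\mu}{\mu(1+\mu^2\omega^2)}\,\frac{|z|^2}{c^TXc}.
$$
Thus $|z|=O(\sqrt\mu)|d|$ for $|\omega|\le C_0/\mu$, where $C_0$ is any fixed constant. We also have $\|Z\|_\infty=O(\mu^{-2})$. If $C_0$ is large enough, then $|v|\le2|d|/(M_{\min}|\omega|)=O(\mu)|d|$ for $|\omega|\ge C_0/\mu$.

(b) The same argument applies with $B$ replaced by the zero matrix. ∎

Now let $\nu$ be the number of eigenvalues of $B$ in $(0,1)$, counted with multiplicity, and suppose that $\nu\ge1$. Let $2\sigma$ be their smallest distance to $\{0,1\}$. Choose $0<s_1<s_2$ such that $\Lambda_k(s_1)\ge1-\sigma$ and $\Lambda_k(s_2)\le\sigma$ for all $k$. Define
$$
\Gamma=1+2\max_kX_k\sum_{l\ne k}y_{kl}\Bigl|\frac{\varphi_l}{\varphi_k}\Bigr|,\qquad
C=\max_{k}\max_{s\in[s_1,s_2]}\frac1{s\Lambda_k(s)|\varphi_k|}.
$$
Consider an auxiliary bus $p$ on a line between terminal buses $k$ and $l$, at reactance $X'$ from $k$ and $X''$ from $l$. Put
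$$
\chi_p=\frac{|X''\varphi_k+X'\varphi_l|}{X''|\varphi_k|+X'|\varphi_l|}.
$$
This equals one if $c_kc_l>0$. Otherwise it vanishes at exactly one point of the line.

**Proposition 4.** Consider a terminal-controlled network with $r\ge0$ auxiliary buses on $r$ different lines between terminal buses. Let $\chi=\min_p\chi_p$, with $\chi=1$ if $r=0$. If $\nu>2r$, then every local controller that leaves no closed-loop pole in the open RHP satisfies
$$
\|\mathcal T_{zd}\|_\infty\ge\frac1C\min\Bigl\{\chi,\frac{\sigma}{\Gamma+\sigma}\Bigr\}. \tag{10}
$$

*Proof:* Put $\eta_k=\mathcal T_{zd_k}/(s\Lambda_k\varphi_k)$ and $\eta=\max_k|\eta_k|$. By (8), $x_k=-\varphi_k(1-\eta_k)$. Suppose that (10) fails. By the maximum modulus principle, $\eta<\min\{\chi,\sigma/(\Gamma+\sigma)\}$ on $[s_1,s_2]$.

Define $K^x_k=(\Lambda c-Yx)_k/x_k$ and $E_k=X_k(K^x_k-K^\star_k)$. Using $(Y+K^\star)\varphi=-\Lambda c$, we find
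$$
(1-\eta_k)E_k=X_k\sum_{l\ne k}y_{kl}\frac{\varphi_l}{\varphi_k}(\eta_k-\eta_l)-\Lambda_k\eta_k .
$$
At every real $s>0$ with $\eta<1$, it follows that
$$
|E_k|\le\frac{\Gamma\eta}{1-\eta}. \tag{11}
$$
In particular, $|E_k|<\sigma$ on $[s_1,s_2]$.

The real symmetric matrix $Y+K^x$ is congruent to $B-\Lambda+\operatorname{diag}(E_k)$. The latter is $\prec B-(1-2\sigma)I$ at $s_1$ and $\succ B-2\sigma I$ at $s_2$. Let $n_0$ be the number of nonpositive eigenvalues of $B$. Then $Y+K^x$ has at least $n_0+\nu$ negative eigenvalues at $s_1$ and at most $n_0$ at $s_2$.

Let $\Sigma$ be the Schur complement of the closed-loop matrix $\tilde Y+K$ onto $S$, so that $\Sigma x=\Lambda c$. The row of an auxiliary bus reads
$$
(\tilde Y_{pp}+K_p)\,x_p=x_k/X'+x_l/X'' .
$$
Its right side does not vanish on $[s_1,s_2]$, because $\eta<\chi$. Eliminating $p$ therefore changes the weight of its line by
$$
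t_p=\frac{x_p}{X''x_k+X'x_l}-\frac1{X'+X''}.
$$
This is finite on $[s_1,s_2]$, since the closed-loop map $x_p$ has no pole there. With $a_p=x_le_k-x_ke_l$, we have
$$
\Sigma=Y+K^x+\sum_p\frac{t_p}{x_kx_l}\,a_pa_p^T . \tag{12}
$$
Indeed, the two sides have the same off-diagonal entries, both map $x$ to $\Lambda c$, and no entry of $x$ is zero.

The sum in (12) has rank at most $r$. The number of negative eigenvalues of $\Sigma$ therefore drops by at least $\nu-2r>0$ between $s_1$ and $s_2$. By continuity, $\Sigma(s_0)$ is singular for some $s_0\in[s_1,s_2]$. But $\Sigma^{-1}$ is the closed-loop map from injections at $S$ to angles at $S$. So $s_0$ is a closed-loop pole, a contradiction. ∎

**Remark 3 (Spectral Test).** Suppose that 1 is not an eigenvalue of $B$. By Propositions 3 and 4, local controllers at the terminals alone can make $\|\mathcal T_{zd}\|_\infty$ arbitrarily small if and only if $\nu=0$. The constant in (10) is not claimed to be sharp.

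### D. Feedback Limitations — Two Performance Variables

**Proposition 5.** Consider a terminal-controlled network with two weight vectors $c$ and $c'$, both without zero entries. Let primes mark the quantities that belong to $c'$. Allow any number of auxiliary buses on lines between terminal buses. Suppose that $\delta=|B_{kk}-B'_{kk}|>0$ at a terminal bus $k$ that is adjacent to no auxiliary bus. Then every local controller that leaves no closed-loop pole in the open RHP satisfies, for every $s>0$,
$$
\max\bigl\{\|\mathcal T_{zd}\|_\infty,\|\mathcal T_{z'd}\|_\infty\bigr\}\ge
\frac{\delta\,s}{\delta+\Gamma+\Gamma'}\,\min_l\Bigl(\Lambda_l(s)\min\{|\varphi_l|,|\varphi'_l|\}\Bigr).
$$

*Proof:* Let $\bar\eta=\max\{\eta(s),\eta'(s)\}$. By the maximum modulus principle, it suffices to show that $\bar\eta\ge\delta/(\delta+\Gamma+\Gamma')$. We may assume that $\bar\eta<1$. The auxiliary buses do not change row $k$ of the network equations, so $K_k^x=K_k=K_k^{x'}$. Hence $|E_k-E'_k|=X_k|K^\star_k-K_k^{\star\prime}|=\delta$. By (11), $\delta\le(\Gamma+\Gamma')\bar\eta/(1-\bar\eta)$, which gives the claim. ∎

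In contrast, the wide-area controller of Proposition 3(b) makes both responses arbitrarily small.

## V. Worked Examples

### A. Two Machines — No Auxiliary Bus

Take the system of [1] with positive damping and $c=(1,-1)$. Place controllers at any two distinct interior points of the line. They divide its reactance $X_\Sigma$ into $X_1$, $X_0$, and $X_2$, in that order.

The eigenvalues of $B$ are $0$ and $-(X_1+X_2)/X_0$. By Proposition 3(a), the controllers
$$
K_k=-\frac1{X_k}\Bigl(\frac{X_\Sigma}{X_0}+\mu\,\frac{1+\mu s}{1+s}\Bigr),\qquad k=1,2,
$$
make $\|\mathcal T_{zd}\|_\infty$ arbitrarily small. This is the conclusion of [1, Prop. 1], reached without communication. Both disturbances can be attenuated on any prescribed compact band of positive frequencies, so the frequency window of [1, Prop. 4] does not extend to two controllers. Any remaining water-bed amplification occurs where the open-loop response is already small.

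Moderate targets can lead to conventional controllers. Let the machines be identical. Consider a dc link between the two buses with the wide-area law
$$
u_1=-u_2=-K_{\rm w}(\theta_1-\theta_2),\qquad K_{\rm w}=\frac{ks}{1+\tau s},\qquad k,\tau>0 .
$$
In the experiment of Section II-C, the link carries $F=K_{\rm w}(x_1-x_2)$ and the machines have opposite displacements. Hence
$$
x_1+x_2=(X_2-X_1)\bigl(F+(x_1-x_2)/X_0\bigr).
$$
Equation (4) gives $K_1=F/x_1$ and $K_2=-F/x_2$. With $\lambda=(X_2-X_1)/X_0$, these are
$$
K_{1,2}=\frac{2ks}{(1\pm\lambda)(1+\tau s)\pm\lambda X_0ks}.
$$
If $|\lambda|<1$ and $k|\lambda|X_0<(1-|\lambda|)\tau$, both are passive, low-pass filtered frequency droops. They reproduce the wide-area response of $z$ exactly.

### B. Three Machines — A Threshold

Connect three terminal buses in a chain, with $X_k=1$, line reactances $X_L$, and $c=(1,1,-2)$. Then
$$
B=\frac1{X_L}\begin{bmatrix}1&-1&0\\-1&-1&-1\\0&-1&-1/2\end{bmatrix},
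$$
with eigenvalues $0$, $-2/X_L$, and $3/(2X_L)$. The three terminal controllers can achieve arbitrarily good attenuation if $X_L<3/2$. They cannot if $X_L>3/2$.

For instance, let $X_L=3$, $M_k=1$, and $D_k=0.1$. Then $\sigma=1/4$ and $\Gamma=3$, and $[s_1,s_2]=[1/2,2]$ gives $C=2.6$. By (10), $\|\mathcal T_{zd}\|_\infty>1/34$.

### C. Longer Chains — One Auxiliary Bus Is Not Enough

By the standard ground-state transformation, $B$ is congruent to the Laplacian with weights $y_{kl}\varphi_k\varphi_l$. On a chain, the number of positive eigenvalues of $B$ is therefore the number of lines with $c_kc_l>0$.

Take five machines with $X_k=1$, $X_L=5$, and the two-area pattern $c=(3,2,1,-2,-4)$. There are three positive eigenvalues, and Gershgorin's theorem bounds them by $4/5$. So $\nu=3$. By Proposition 4, one auxiliary bus leaves a positive lower bound at every position on the four lines, except possibly the single point where $\chi_p=0$.

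For four machines with the same reactances and $c=(1,2,3,4)$, again $\nu=3$. Now $\chi_p=1$ everywhere, so the bound is uniform over all positions on the three lines.

Both examples satisfy Assumption 1. By Propositions 1, 2, and 3(b), two auxiliary buses on any one of these lines make $\|\mathcal T_{zd}\|_\infty$ arbitrarily small. The number two in Proposition 2 is therefore the least possible.

## VI. Conclusions

Local and wide-area LTI phase angle feedback have been compared in linearized lossless networks with damped machines. For one performance variable and under Assumption 1, local controllers at the sensor buses and two more on a line between them approximate every stable wide-area response. With fewer auxiliary controllers, or with two performance variables, a positive gap can remain, and explicit lower bounds were given.

The construction is an existence result. It needs an actuator at every sensor bus, its controllers may be unstable or have high gain, and it does not address disturbances at the auxiliary buses. Inequality (11) also shows that very strong attenuation requires local gains that are closely matched to the reactances. In the setting of Proposition 2, a case for communication must therefore rest on such practical grounds, rather than on the nominal response of a single modal speed. Quantifying the cost in robustness and control effort, and treating the nonlinear swing dynamics, remain open.
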